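# Classification of coalition logics closed under sequential composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ju axiomatized the eight coalition logics obtained by keeping or dropping seriality, independence of agents, and determinism. We determine which other assumptions could have been made. We consider classes of finite one-step games that are closed under playing games in sequence and under reassigning the roles of agents, and that allow the grand coalition at least one real choice. We list all such classes up to coalition powers and axiomatize their logics. If a class is also closed under refining outcomes and under committing to actions, exactly the eight logics remain. The proof rests on an equivalence: up to powers, closure under sequential composition holds if and only if a downward validity lemma holds. Every listed logic is PSPACE-complete. With the agents part of the input, satisfiability at a fixed modal depth $d\ge1$ is either NP-complete or $\Sigma^p_{2d+1}$-complete. Among the eight logics, the second case is exactly that of independence.

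**Keywords:** coalition logics, general concurrent game models, sequential composition, classification, completeness, complexity

## 1 Introduction

### 1.1 Eight coalition logics

In Coalition Logic CL [Pau02], the formula $\langle C\rangle\phi$ says that the coalition $C$ has a joint action guaranteeing $\phi$. The models of CL satisfy three assumptions. Play can always continue (*seriality*). Available actions of disjoint coalitions can be combined (*independence of agents*). An available action profile has one outcome (*determinism*).

Li and Ju [LJ24a] removed all three and obtained Minimal Coalition Logic MCL. In [LJ24b], they axiomatized all eight combinations by a *reduction method*. Its main step is a *downward validity lemma*, which derives, from the validity of a modal clause, the validity of a clause built from some of its arguments. They proved this lemma by constructing suitable games by hand. They also asked about the complexity and the temporal extensions of the logics.

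### 1.2 Which assumptions are possible?

The three assumptions were found by inspecting the definition of a concurrent game model. This does not tell us whether other assumptions of the same kind exist, or why one method works for all eight logics.

Two features distinguish them from, for example, a bound on the number of actions.

First, they do not depend on what counts as one move. If two consecutive rounds satisfy them, so does the game in which agents choose plans for both rounds. We call an assumption with this property *sequential*.

Second, they do not depend on who counts as one agent. They survive when one agent takes over several roles, or when idle agents are added. We call an assumption with this property *uniform*, provided that the grand coalition can, in some game, force each of two disjoint sets.

This gives a precise question: what are all the uniform sequential assumptions, and what are their logics?

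### 1.3 Our work

We answer this question for games with finitely many actions and outcomes.

1. Up to coalition powers, an assumption is sequential if and only if it has a downward validity lemma (Theorem 1). Every sequential assumption has a complete axiomatization by axioms of one simple form (Theorem 2).
2. **Up to coalition powers, the uniform sequential assumptions form an explicit countable list** (Theorem 3). The list contains hierarchies of weakened independence and determinism, and a branch of determinacy principles that CL does not validate.
3. Requiring closure under refinement of outcomes leaves twelve logics. Also requiring closure under commitment leaves exactly the eight of Li and Ju (Theorem 4).
4. For every serial uniform assumption, sequential or not, the unnested laws of long-run ability with Borel objectives are those of a listed logic (Theorem 5).
5. We determine the complexity of every listed logic, at unbounded and at each fixed modal depth (Theorem 6).

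We also show that four games with two outcomes each generate the powers of all finite games that have an available profile (Corollary 2).

The closest work is as follows. Wang and Dou [WD26] study the lattice of all logics between MCL and CL for a fixed set of agents. They find infinite families of coatoms and show that the eight logics do not form a sublattice. Schröder and Pattinson [SP09] treat CL by one-step rules closed under resolution. Our axioms and closure laws are of this kind. Individual extensions of CL are studied in [Pau01, HP02], and long-run powers in [Pau01, GJ16].

Our method adapts the Galois connection between operations and relations [Gei68, BKKR69]. The deterministic part of our list has the same shape as the lattice of clones of idempotent monotone Boolean functions in Post's classification [Pos41]. Our proofs do not use these results.

Section 2 introduces assumptions and their logics. Section 3 treats the reduction method, Section 4 proves the classification, and Section 5 draws consequences. Section 6 lists further work.

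## 2 Assumptions on games and their logics

### 2.1 Games and powers

Let $AG$ be a finite nonempty set of agents.

**Definition 1 (Games).** A *game* $G$ for $AG$ gives each agent a finite nonempty set of actions, and each action profile $\sigma$ a finite set $out(\sigma)$ of outcomes.

For a joint action $\sigma_C$ of a coalition $C$, let $out(\sigma_C)$ be the union of the sets $out(\sigma)$ with $\sigma\supseteq\sigma_C$. The joint action is *available* if this set is nonempty. The *range* $ran(G)$ is the set of all outcomes of all profiles. The game is *live* if its range is nonempty, and *dead* otherwise.

The game is *independent* if unions of available joint actions of disjoint coalitions are available. It is *deterministic* if each available profile has one outcome.

We say that $C$ *forces* $X$, written $G\triangleright_C X$, if $out(\sigma_C)\subseteq X$ for some available $\sigma_C$. Two games are *equivalent* if every coalition forces the same sets in both.

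Forcing is monotone in $C$ and in $X$, and depends only on $X\cap ran(G)$. No coalition forces $\emptyset$. In a live game, the empty coalition forces exactly the supersets of the range. The next fact is the converse. See [CJÅ26] for representation theorems of this kind.

**Fact 1 (Describing games by powers).** Let $R$ be finite and nonempty. For each $C$, let $E_C$ be an upward closed family of nonempty subsets of $R$. Suppose that $E_\emptyset=\{R\}$ and that $E_C\subseteq E_D$ whenever $C\subseteq D$. Then some game has range $R$ and lets each $C$ force exactly the subsets of $R$ in $E_C$.

*Proof.* The actions are $0$ and the *names* $(C,X)$, where $C\ne\emptyset$ and $X\in E_C$. A profile is available if it uses at most one name. Its outcome set is $X$ if all members of $C$ play a name $(C,X)$, and $R$ otherwise.

Consider an available joint action of $D$. If $C\subseteq D$ and all members of $C$ play $(C,X)$, its outcome set is $X$. Otherwise its extension by zeros has outcome set $R$. ∎

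**Example 1 (Small games).** In the *trivial game* $[w]$, every agent has one action and the outcome is $w$. We also use four games with two outcomes.

- *Choice*: one agent chooses the outcome.
- *Coin*: one agent has one action, which has both outcomes.
- *Pennies*: two agents choose bits, and the outcome is their sum modulo 2.
- *Chair*: two agents may sit or stand. A profile is available if exactly one sits, and the outcome says who.

### 2.2 Operations and assumptions

**Definition 2 (Operations on games).**

- *Composition.* Let $G$ be live, and let $H_w$ be a live game for each $w\in ran(G)$. In $G[H]$, an agent chooses an action in $G$ and an action in each $H_w$. The profile $(\sigma,(\tau_w)_w)$ has outcome set $\bigcup_{w\in out(\sigma)}out(\tau_w)$ if every $\tau_w$ is available, and $\emptyset$ otherwise.
- *Recasting.* Let $g:AG\to AG'$. In the game $gG$ for $AG'$, the actions of $b$ are the joint actions of $g^{-1}(b)$ in $G$. Outcomes are as in $G$.
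- *Refinement.* In $G^\#$, the profile $\sigma$ has outcome set $\{\sigma\}\times out(\sigma)$.
- *Commitment.* One agent keeps one available action and loses all its other actions.

**Fact 2 (Powers of constructed games).** We have
$$G[H]\triangleright_C X\iff G\triangleright_C\{w\mid H_w\triangleright_C X\},\qquad gG\triangleright_C X\iff G\triangleright_{g^{-1}(C)}X.$$
All four operations preserve liveness, independence, and determinism.

*Proof.* A joint action of $C$ in $G[H]$ is available exactly when all its components are, since the components can be extended to profiles separately. Its outcomes are those of its components in the games $H_w$ with $w\in out(\sigma_C)$. This gives the claims about composition. The others follow directly from the definitions. ∎

**Definition 3 (Assumptions).** An *assumption* for $AG$ is a class $\mathcal K$ of games that contains the trivial games and is closed under renaming actions by bijections and outcomes by arbitrary functions. It is *serial* if it contains no dead game, and *sequential* if it is closed under composition. Two assumptions are *equivalent* if every game in either is equivalent to a game in the other.

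A *uniform assumption* is a family of assumptions $\mathcal K_{AG}$, one for each $AG$, such that:

1. the family is closed under recasting;
2. in some game of the family, the grand coalition forces two disjoint sets.

It is serial or sequential if all its members are.

By recasting, either all members of a uniform assumption are serial or none is.

### 2.3 Language and semantics

The language is $\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid\langle C\rangle\phi$.

A *$\mathcal K$-model* has a nonempty set of states, a labeling of states by sets of letters, and, for each state $s$, a game $G_s\in\mathcal K$ whose outcomes are states. The formula $\langle C\rangle\phi$ is true at $s$ if $C$ forces the truth set of $\phi$ in $G_s$. These are general concurrent game models in the sense of [LJ24b]: collect all actions, and make a profile unavailable at $s$ if it is not a profile of $G_s$.

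We write $\models_{\mathcal K}\phi$ for truth at all states of all $\mathcal K$-models. Equivalent assumptions have the same valid formulas.

### 2.4 Patterns and axiomatic systems

**Definition 4 (Demands and patterns).** A *demand* is a triple $(C,X,+)$ or $(C,X,-)$. A game *meets* the first if $C$ forces $X$, and the second if $C$ does not. An outcome $w$ *fits* the first if $w\in X$, and the second if $w\notin X$.

The *pattern* of a finite family of demands is the list $(A_1,\dots,A_k;B_1,\dots,B_l)$ of its positive and negative coalitions, with repetitions.

A live game $G$ *obeys* a pattern if, whenever $G$ meets a family of demands with this pattern, some outcome in $ran(G)$ fits the whole family. An assumption obeys a pattern if all its live games do.

Every live game obeys the empty pattern. Positive occurrences of $\emptyset$ do not affect obedience, since every outcome in the range fits such a demand when it is met.

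The pattern $\pi=(A_1,\dots,A_k;B_1,\dots,B_l)$ has the axiom scheme
$$\text{A-}\pi:\qquad\langle\emptyset\rangle\Big(\bigwedge_i\phi_i\to\bigvee_j\psi_j\Big)\to\Big(\bigwedge_i\langle A_i\rangle\phi_i\to\bigvee_j\langle B_j\rangle\psi_j\Big).$$
It is true at every state whose game is dead or obeys $\pi$.

The system MCL has the propositional tautologies and the axioms

- $\neg\langle C\rangle\bot$;
- $\langle\emptyset\rangle(\phi\to\psi)\to(\langle C\rangle\phi\to\langle C\rangle\psi)$;
- $\langle C\rangle\phi\to\langle D\rangle\phi$, for $C\subseteq D$.

Its rules are modus ponens and the rule from $\phi$ to $\langle C\rangle\psi\to\langle\emptyset\rangle\phi$. These axioms are true, and these rules preserve global truth, in every model.

By [LJ24b], the following are derivable:

- **CEA:** $\langle C\rangle\phi\to\langle\emptyset\rangle\top$;
- **SIA:** $\langle\emptyset\rangle\phi\wedge\langle C\rangle\psi\to\langle C\rangle(\phi\wedge\psi)$;
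- **Mon:** from $\phi\to\psi$ infer $\langle C\rangle\phi\to\langle D\rangle\psi$, for $C\subseteq D$.

The seriality axiom **Ser** is $\langle C\rangle\top$.

**Remarks.** The axioms of [LJ24b] for independence and determinism correspond to the patterns $(C,D;C\cup D)$, with $C\cap D=\emptyset$, and $(C;C,AG)$.

## 3 Sequential assumptions and the reduction method

### 3.1 Our approach

We do not construct the required games by hand. If a game violates a pattern, we use that game to combine solutions of smaller problems into a solution of a larger one. Throughout this section, $AG$ is fixed.

### 3.2 Realization of demands

**Lemma 1 (Preservation).** Trivial games obey every pattern. If $G$ and all $H_w$ obey a pattern, so does $G[H]$.

*Proof.* The game $[w]$ meets a demand exactly when $w$ fits it. This proves the first claim.

Suppose $G[H]$ meets a family with the given pattern. In each demand, replace $(C,X)$ by $(C,\{w\mid H_w\triangleright_C X\})$. By Fact 2, $G$ meets the new family. So some $w\in ran(G)$ fits it, which means that $H_w$ meets the original family. Hence some outcome in $ran(H_w)\subseteq ran(G[H])$ fits the original family. ∎

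Renaming outcomes is composition with trivial games, up to the names of actions. So it also preserves obedience.

Define *$\mathcal K$-trees* inductively. Trivial games are $\mathcal K$-trees. If $K\in\mathcal K$ is live and every $H_v$ is a $\mathcal K$-tree, then $K[H]$ is a $\mathcal K$-tree.

**Lemma 2 (Realization).** Let $\mathcal K$ be an assumption, $W$ a finite set, and $\Lambda$ a finite family of demands. Suppose that, for every subfamily whose pattern $\mathcal K$ obeys, some element of $W$ fits that subfamily. Then some $\mathcal K$-tree with range included in $W$ meets $\Lambda$.

*Proof.* We use induction on the size of $\Lambda$. If $\mathcal K$ obeys the pattern of $\Lambda$, some $w\in W$ fits $\Lambda$, and $[w]$ works. This covers the empty family.

Otherwise, some live $K\in\mathcal K$ meets a family $(\lambda')_{\lambda\in\Lambda}$ with the same pattern, although no outcome of $K$ fits that family. For each $v\in ran(K)$, choose $\lambda_v\in\Lambda$ such that $v$ does not fit $\lambda_v'$. By induction, there is a $\mathcal K$-tree $H_v$ with range included in $W$ that meets all demands of $\Lambda$ except possibly $\lambda_v$. Therefore:
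$$\text{if }v\text{ fits }\lambda',\text{ then }H_v\text{ meets }\lambda.$$

Let $\lambda$ have coalition $C$ and set $X$, and let $\lambda'$ have set $X'$. Put $Z=\{v\in ran(K)\mid H_v\triangleright_C X\}$. If $\lambda$ is positive, then $X'\cap ran(K)\subseteq Z$, so $K\triangleright_C Z$. If $\lambda$ is negative, then $Z\subseteq X'$, so $C$ does not force $Z$ in $K$. By Fact 2, $K[H]$ meets $\lambda$ in both cases. ∎

Let $\mathcal K^*$ consist of the live games that obey every pattern obeyed by $\mathcal K$, together with the dead games if $\mathcal K$ is not serial. By Lemma 1, it is a sequential assumption containing $\mathcal K$.

**Corollary 1 (Closure).** Every live game in $\mathcal K^*$ is equivalent to a $\mathcal K$-tree. If $\mathcal K$ is sequential, it is equivalent to $\mathcal K^*$.

*Proof.* Given a live $G\in\mathcal K^*$, apply Lemma 2 to $W=ran(G)$ and to all demands about subsets of $W$ that $G$ meets. A sequential assumption contains its trees. ∎

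### 3.3 Downward validity lemma

**Theorem 1 (Scope of the reduction method).** For an assumption $\mathcal K$, the following are equivalent.

1. $\mathcal K$ is equivalent to a sequential assumption.
2. $\mathcal K$ is equivalent to $\mathcal K^*$.
3. Whenever
$$\models_{\mathcal K}\Big(\langle\emptyset\rangle\top\wedge\bigwedge_{i\in I}\langle A_i\rangle\phi_i\Big)\to\bigvee_{j\in J}\langle B_j\rangle\psi_j,$$
there are $I'\subseteq I$ and $J'\subseteq J$ such that $\mathcal K$ obeys $((A_i)_{i\in I'};(B_j)_{j\in J'})$ and $\models_{\mathcal K}\bigwedge_{i\in I'}\phi_i\to\bigvee_{j\in J'}\psi_j$.

*Proof.* Equivalent assumptions obey the same patterns. So (1) and (2) are equivalent by Corollary 1.

**From (1) to (3).** We may assume that $\mathcal K$ is sequential. Suppose there are no such $I',J'$. Let $W$ consist of the satisfiable conjunctions that contain each $\phi_i$ and each $\psi_j$ either plain or negated. Let $X_\chi\subseteq W$ consist of those containing $\chi$ plain.

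The demands $(A_i,X_{\phi_i},+)$ and $(B_j,X_{\psi_j},-)$ satisfy the hypothesis of Lemma 2. So a live game $K\in\mathcal K$ with range included in $W$ meets them. Take disjoint pointed models for the members of $W$. Add a new state with game $K$, renaming each outcome to the point of its model. The displayed formula is false at this state.

**From (3) to (2).** Let $G\in\mathcal K^*$ be live, with range $W$. Choose finitely many letters and a surjection $f$ from their valuations onto $W$. For $X\subseteq W$, let the propositional formula $\beta_X$ define $f^{-1}(X)$.

Form the displayed formula from all demands about subsets of $W$ that $G$ meets, using $\beta_X$ for $X$. Every valuation occurs in some $\mathcal K$-model. So, if this formula were valid, (3) would give a subfamily whose pattern $G$ obeys but which no element of $W$ fits. This is impossible.

Hence the formula is false at some state $s$. Rename each outcome of $G_s$ to the image under $f$ of its valuation. The result belongs to $\mathcal K$ and is equivalent to $G$. ∎

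The converse of the implication in (3) holds for every assumption, by the definition of obedience.

### 3.4 Completeness by induction

**Theorem 2 (Soundness and completeness).** Let $\mathcal K$ be sequential. Let $\Pi$ be a set of patterns such that a live game obeys all of $\Pi$ exactly when it belongs to $\mathcal K^*$. Then MCL, extended by A-$\pi$ for $\pi\in\Pi$, and by Ser if $\mathcal K$ is serial, is sound and complete for $\mathcal K$-models.

*Proof.* Soundness follows from Section 2.4. We show by induction on modal depth that every consistent formula $\phi$ is satisfiable. At depth zero, take one state $s$ with game $[s]$.

Otherwise, let $\Gamma$ be a maximal consistent set containing $\phi$. Let $W$ consist of the consistent conjunctions that contain, plain or negated, each argument of an outermost modality of $\phi$. By induction, each member of $W$ has a pointed model. We add a new state to the disjoint union of these models and label it according to $\Gamma$. It remains to choose its game.

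If $\langle\emptyset\rangle\top\notin\Gamma$, then $\mathcal K$ is not serial. By CEA, $\Gamma$ contains no formula $\langle C\rangle\chi$. A dead game works.

Suppose $\langle\emptyset\rangle\top\in\Gamma$, and put
$$E_C=\Big\{X\subseteq W\ \Big|\ \langle C\rangle\bigvee X\in\Gamma\Big\}.$$
By Mon and $\neg\langle C\rangle\bot$, these families are upward closed, increase with $C$, contain $W$, and omit $\emptyset$. By SIA, $E_\emptyset$ has a least member $R$, and $X\in E_C$ exactly when $X\cap R\in E_C$. Fact 1 gives a game $G$ with range $R$ and these powers.

We claim that $G$ obeys each $\pi\in\Pi$. Suppose it meets demands $(A_i,X_i,+)$ and $(B_j,Y_j,-)$ with pattern $\pi$, and no element of $R$ fits them all. Then $\bigvee R$ provably implies $\bigwedge_i\bigvee X_i\to\bigvee_j\bigvee Y_j$. By Mon and A-$\pi$, some $Y_j$ belongs to $E_{B_j}$, a contradiction.

By Corollary 1, $G$ is equivalent to a game in $\mathcal K$. Put this game at the new state, renaming its outcomes to the points of their models. Each outermost modal subformula of $\phi$ is then true there exactly when it belongs to $\Gamma$. So $\phi$ is true there. ∎

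## 4 Classification of uniform assumptions

### 4.1 Types and the list

The *block* of a positive coalition $A$ is $A$. The block of a negative coalition $B$ is $AG\setminus B$.

**Definition 5 (Types).** A *type* is a triple $(k,l,m)$ of natural numbers. Its patterns are those of the form
$$(A_1,\dots,A_k;\ B_1,\dots,B_l,\underbrace{AG,\dots,AG}_{m})$$
whose blocks are pairwise disjoint. Blocks may be empty.

A live game *has* a type if it obeys all patterns of that type. Let $\Sigma(G)$ be the set of types of $G$. For a uniform assumption $\mathcal K$, let $\Sigma(\mathcal K)$ be the set of types shared by all its live games.

We name the following types. In the readings, all sets are subsets of the range.

| Name | Type | Reading |
|---|---|---|
| $\mathrm{Con}_k$ | $(k,0,0)$ | Sets forced by $k$ disjoint coalitions have a common element. |
| $\mathrm{Att}_k$ | $(k,0,1)$ | $AG$ forces the intersection of sets forced by $k$ disjoint coalitions. |
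| $\mathrm{IA}$ | $(2,1,0)$ | If disjoint $C,D$ force $X,Y$, then $C\cup D$ forces $X\cap Y$. |
| $\mathrm{Dec}_m$ | $(0,0,m)$ | If $m$ sets cover the range, $AG$ forces one of them. |
| $\mathrm{Cr}$ | $(1,0,2)$ | If $AG$ forces $X\cup Y$, it forces $X$ or $Y$. |
| $\mathrm{Det}$ | $(0,1,1)$ | $AG$ forces every singleton. |
| $\mathrm{Tight}_l$ | $(0,l,0)$ | If $Y_1,\dots,Y_l$ cover the range and $B_1,\dots,B_l$ have disjoint complements, some $B_j$ forces $Y_j$. |
| $\mathrm{IA}^\partial$ | $(1,2,0)$ | If $C\cup D=AG$ and $C\cap D$ forces $X\cup Y$, then $C$ forces $X$ or $D$ forces $Y$. |

The subscript $\infty$ stands for all finite subscripts together. Types with subscript 1 hold in every live game. The type Cr is the crown property of [GJT13]. Independent live games have IA, and deterministic live games have Det.

**Definition 6 (The list).** An *entry* is one of the following sets of types.

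- **(A)** One item from each of two groups:
  - $\mathrm{Att}_r$ together with $\mathrm{Con}_c$, for $1\le r\le c\le\infty$; or $\mathrm{IA}$;
  - $\mathrm{Dec}_n$, for $1\le n\le\infty$; or $\mathrm{Cr}$.
- **(B)** Det, together with either $\mathrm{Con}_c$, for $1\le c\le\infty$, or $\mathrm{IA}$.
- **(C)** Det, together with either $\mathrm{Tight}_t$, for $2\le t\le\infty$, or $\mathrm{IA}^\partial$.
- **(D)** $\{\mathrm{Det},\mathrm{Con}_2,\mathrm{Tight}_2\}$ or $\{\mathrm{Det},\mathrm{IA},\mathrm{IA}^\partial\}$.

**Theorem 3 (Classification).**

1. Every uniform assumption $\mathcal K$ has a unique entry such that, for every $AG$, the live games in $\mathcal K^*_{AG}$ are exactly those with all types of the entry.
2. Up to equivalence, the uniform sequential assumptions correspond one-to-one to the pairs consisting of an entry and a decision whether to assume seriality.
3. The logic of a uniform sequential assumption is axiomatized by MCL, the schemes A-$\pi$ for the patterns of the types in its entry, and Ser if it is serial.

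The proof occupies the rest of this section.

### 4.2 From patterns to types

The *reduced type* of a pattern with pairwise disjoint blocks is $(k,l,m)$. Here $k$ counts its nonempty positive coalitions, $l$ its negative coalitions other than $AG$, and $m$ its negative occurrences of $AG$.

**Lemma 3 (Only types matter).** Let $\mathcal K$ be uniform. Then $\mathcal K_{AG}$ obeys a pattern exactly when its blocks are pairwise disjoint and its reduced type belongs to $\Sigma(\mathcal K)$.

*Proof.* Sufficiency follows from the definitions. For necessity, suppose $\mathcal K_{AG}$ obeys $\pi$.

**The blocks are disjoint.** Let $a\in AG$. Take a game of $\mathcal K$ in which the grand coalition forces two disjoint sets. Recast all its roles to $a$. Rename its outcomes into $\{0,1\}$, sending one set to $0$ and the other to $1$. The result is equivalent to Choice played by $a$.

Suppose $a$ lies in two blocks of $\pi$. Choose the sets of these two demands so that only $0$ fits the first and only $1$ fits the second. The game meets both: a positive coalition among them contains $a$, and a negative one omits $a$. Give all other positive demands the set $\{0,1\}$, and all other negative demands the set $\emptyset$. This contradicts obedience.

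**The reduced type belongs to $\Sigma(\mathcal K)$.** Let this type be $(k,l,m)$, and let $P_1,\dots,P_{k+l}$ be the nonempty blocks of $\pi$. Take a live $G\in\mathcal K_{AG'}$ and a pattern $\pi'$ of this type over $AG'$, with corresponding blocks $P'_1,\dots,P'_{k+l}$.

Enlarging a block only makes a pattern harder to obey. So, if $k+l\ge1$, we may assume that the $P'_i$ cover $AG'$. Choose $g:AG'\to AG$ sending each $P'_i$ into $P_i$. If $k+l=0$, choose any $g$.

Taking preimages under $g$ turns $\pi$ into $\pi'$, apart from positive occurrences of $\emptyset$. Since $gG$ obeys $\pi$, Fact 2 shows that $G$ obeys $\pi'$. ∎

### 4.3 Closure laws

**Lemma 4 (Closure laws).** For a live game $G$, the set $\Sigma=\Sigma(G)$ satisfies the following laws. Hence so does $\Sigma(\mathcal K)$ for every uniform $\mathcal K$.

- **(a)** $(1,1,0)\in\Sigma$.
- **(b)** $\Sigma$ is downward closed, and $(k,l+1,m)\in\Sigma$ implies $(k,l,m+1)\in\Sigma$.
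- **(c)** If $(k,l+1,m)$ and $(k'+1,l',m')$ are in $\Sigma$, so is $(k+k',l+l',m+m')$.
- **(d)** If Cr and $(k,l,m+1)$ are in $\Sigma$, so is $(k,l,m+2)$.
- **(e)** If Det and $(k,l,m)$ are in $\Sigma$, so is $(k,l,m')$ for every $m'$.

*Proof.* Law (a) is monotonicity of forcing.

For (b), pad a family with the demands $(\emptyset,ran(G),+)$ and $(AG,\emptyset,-)$. Both have empty blocks, are met, and are fitted by all outcomes. For its second part, take one $B_j$ to be $AG$.

For (c), suppose $G$ meets a family whose pattern has the last type. Split it into groups of types $(k,l,m)$ and $(k',l',m')$. Let $D$ be the union of the blocks of the first group, and let $Z$ be the set of outcomes in the range that fit this group.

If $D$ did not force $Z$, the first group together with $(D,Z,-)$ would refute $(k,l+1,m)$. So $D$ forces $Z$. The second group together with $(D,Z,+)$ has type $(k'+1,l',m')$. Hence some element of $Z$ fits the second group, and therefore the whole family.

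For (d), Cr lets us replace $(AG,Y,-)$ and $(AG,Y',-)$ by $(AG,Y\cup Y',-)$.

For (e), let $w\in ran(G)$. The empty coalition does not force $ran(G)\setminus\{w\}$, so Det implies that $AG$ forces $\{w\}$. Thus every negative demand for $AG$ that $G$ meets is fitted by every outcome in the range. ∎

**Lemma 5 (Closed sets of types).** Every set $\Sigma$ satisfying (a)–(e) is generated, by these laws, from an entry.

*Proof.* Let $r,c,n,t$ be the suprema of the subscripts for which Att, Con, Dec, Tight, respectively, belong to $\Sigma$. By (a) and (b), all are at least 1, and $r\le c$.

**Case 1: $\mathrm{Det}\notin\Sigma$.** By (b), every type in $\Sigma$ with $l\ge1$ has the form $(k,1,0)$. If $\mathrm{IA}\in\Sigma$, then (c) gives all these types, and (b) gives $r=c=\infty$. Otherwise only $(0,1,0)$ and $(1,1,0)$ occur.

The types with $l=0$ and $m\le1$ are determined by $r$ and $c$. Consider $(k,0,m)$ with $m\ge2$. If $\mathrm{Cr}\in\Sigma$, then by (b) and (d) this type belongs to $\Sigma$ exactly when $k\le r$. If $\mathrm{Cr}\notin\Sigma$, it belongs to $\Sigma$ exactly when $k=0$ and $m\le n$.

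So $\Sigma$ is generated by an entry in (A).

**Case 2: $\mathrm{Det}\in\Sigma$.** By (e), the third coordinate is irrelevant, and we omit it. Law (c) gives the following implications.

- The type $(2,1)$ yields every $(k,1)$, and $(1,2)$ yields every $(1,l)$.
- The types $(2,1)$ and $(1,2)$ together yield every pair.
- The types $(0,2)$ and $(2,1)$ yield $(1,2)$.
- The types $(1,2)$ and $(2,0)$ yield $(2,1)$.

Thus, if both IA and $\mathrm{IA}^\partial$ are in $\Sigma$, we have the second entry in (D). If only IA is, then $\Sigma=\{(k,l)\mid l\le1\}$, which is the entry $\{\mathrm{Det},\mathrm{IA}\}$. If only $\mathrm{IA}^\partial$ is, then $\Sigma=\{(k,l)\mid k\le1\}$, which is the entry $\{\mathrm{Det},\mathrm{IA}^\partial\}$.

Suppose neither is. Then $\Sigma$ consists of $(1,1)$, the pairs $(k,0)$ with $k\le c$, and the pairs $(0,l)$ with $l\le t$. By (c), $(0,2)$ and $(3,0)$ would yield $(2,1)$, while $(0,3)$ and $(2,0)$ would yield $(1,2)$. Hence $t=1$, or $c=1$, or $c=t=2$. These are the remaining entries in (B), (C), and (D). ∎

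### 4.4 Every entry occurs

For an entry $e$, let $\mathcal K_e$ consist of all live games, for all sets of agents, that have the types in $e$.

This family is closed under composition by Lemma 1. It is closed under recasting because preimages of disjoint blocks are disjoint. Choice has IA, Det, and $\mathrm{Tight}_2$, so it has every type by Case 2 above. Thus $\mathcal K_e$ is a uniform sequential assumption.

**Lemma 6 (Separation).** The case analysis of Lemma 5, applied to $\Sigma(\mathcal K_e)$, returns $e$.

*Proof.* We give games showing that no parameter is stronger than specified by $e$. We use Fact 1 to describe some of them.

**Veto games.** Take agents $1,\dots,q$, with $q\ge2$. A proper coalition $C$ forces only the range $R$ and the sets $R\setminus\{i\}$ for $i\in C$. The grand coalition forces exactly the sets meeting $F$. We use three versions:

- $V_q$: $R=F=\{1,\dots,q\}$;
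- $V'_q$: $R=\{0,\dots,q\}$ and $F=\{1,\dots,q\}$;
- $V''$: $q=3$ and $R=F=\{0,1,2,3\}$.

Consider a met family of type $(k,0,m)$. Its negative sets miss $F$. If one positive coalition is $AG$, the other positive coalitions are empty, and some element of $F$ fits the family. Otherwise, the positive demands exclude at most $k$ outcomes and never exclude $0$.

So $V_q$ and $V'_q$ have $(k,0,m)$ for $k<q$. Also, $V'_q$ has every $(k,0,0)$, and $V''$ has every $(k,0,m)$.

The $q$ individual vetoes refute $\mathrm{Con}_q$ in $V_q$. Together with $(AG,\{0\},-)$, they refute $\mathrm{Att}_q$ in $V'_q$. In $V''$, the vetoes of agents 1 and 2 refute IA.

**Duals.** Let $G$ have Det and range $R$. In its *dual*, $C$ forces $X\subseteq R$ exactly when $AG\setminus C$ does not force $R\setminus X$ in $G$. The dual exists by Fact 1 and has Det. Duality exchanges positive and negative demands while keeping their blocks and their fitting outcomes. So it exchanges $(k,l,0)$ with $(l,k,0)$. Chair is equivalent to the dual of Pennies, up to outcome names.

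**A self-dual game.** The game $T$ has agents and outcomes $1,2,3$. Agent $i$ forces the supersets of $\{1,2,3\}\setminus\{i\}$. A pair $\{i,j\}$ forces the sets meeting $\{i,j\}$. The grand coalition forces all nonempty sets.

This game is equivalent to its dual, which gives $\mathrm{Con}_2$ and $\mathrm{Tight}_2$. The three vetoes refute $\mathrm{Con}_3$, and duality refutes $\mathrm{Tight}_3$.

Together with three kinds of one-agent games, we obtain the following table.

| Game | Lacks | Has |
|---|---|---|
| $V_q$ | $\mathrm{Con}_q$ | Det, $\mathrm{Con}_{q-1}$ |
| $V'_q$ | $\mathrm{Att}_q$ | $\mathrm{Con}_\infty$, $\mathrm{Att}_{q-1}$, Cr |
| $V''$ | IA | Det, $\mathrm{Con}_\infty$ |
| Actions are the two-element sets among $q$ outcomes | $\mathrm{Dec}_q$ | IA, $\mathrm{Dec}_{q-1}$ |
| Two actions, with outcome sets $\{0\}$ and $\{1,2\}$ | Cr | IA, $\mathrm{Dec}_\infty$ |
| Two actions, with outcome sets $\{0\}$ and $\{0,1\}$ | Det | IA, Cr |
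| Pennies | $\mathrm{Tight}_2$ | Det, IA |
| $T$ | $\mathrm{Con}_3$, $\mathrm{Tight}_3$ | Det, $\mathrm{Con}_2$, $\mathrm{Tight}_2$ |

For an entry in (A), the sixth game belongs to $\mathcal K_e$ and excludes Det. If the entry does not contain IA, then $V''$ excludes IA, and $V_{c+1}$ and $V'_{r+1}$ bound $c$ and $r$ when these are finite. If the entry contains $\mathrm{Dec}_n$, the fifth game excludes Cr, and the fourth bounds $n$ when it is finite. By Lemma 4, each of these games has all types of the entry for which it is used.

For (B), Pennies excludes $\mathrm{Tight}_2$. If the entry contains $\mathrm{Con}_c$, also use $V''$ and, for finite $c$, $V_{c+1}$. For (C), use the duals of these games. For the first entry in (D), use $T$. The last entry already generates all types. ∎

*Proof of Theorem 3.* By Lemma 3, a live game belongs to $\mathcal K^*_{AG}$ exactly when it has all types in $\Sigma(\mathcal K)$. By Lemmas 4 and 5, this is equivalent to having the types of an entry. By Lemma 6, different entries define different families of games. This proves (1).

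By Corollary 1, a uniform sequential assumption is determined up to equivalence by its entry and its seriality. Each pair occurs: take $\mathcal K_e$, with or without the dead games. This proves (2). Theorem 2 now gives (3). ∎

**Remarks.** Entries (A) and (B) give logics between MCL and CL. For at least two agents, entries (C) and (D) give logics not included in CL, since Pennies refutes $\mathrm{Tight}_2$. Different entries may give the same logic for a particular small $AG$. They differ when there are enough agents.

## 5 Consequences of the classification

### 5.1 A characterization of the eight logics

Closure under refinement means that an assumption does not rely on different profiles sharing an outcome. Closure under commitment means that it still holds after an agent has fixed its action.

**Theorem 4 (Why there are eight).** Up to equivalence, there are exactly twelve uniform sequential assumptions closed under refinement. Exactly eight of them can also be taken closed under commitment. Their logics are the eight logics of [LJ24b].

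The other four are obtained by requiring every live game to have some profile with exactly one outcome, with or without seriality and with or without independence.

*Proof.* Let $\mathcal K$ be uniform, sequential, and closed under refinement. Put $\Sigma=\Sigma(\mathcal K)$.

**Claim 1: $\mathrm{Tight}_2\notin\Sigma$.** Take a game in $\mathcal K$ in which the grand coalition forces two disjoint sets. Let an agent $a$ play all its roles, and then let an agent $b$ play all roles in a second copy. In the composite, each agent has at least two available actions, and every pair of available actions is available.

Fix available actions $x$ of $a$ and $y$ of $b$. Refine the composite, and color the outcomes of a profile by the parity of the number of $x,y$ that it uses. Neither agent forces either color. This refutes $\mathrm{Tight}_2$.

**Claim 2: if $\mathrm{Con}_2\in\Sigma$, then $\mathrm{IA}\in\Sigma$.** Take available joint actions of disjoint coalitions in $G\in\mathcal K$. Their outcome sets in $G^\#$ intersect. A common outcome names an available profile extending both. So $G$ is independent.

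**Claim 3: if $\mathrm{Dec}_2\in\Sigma$, then $\mathrm{Dec}_\infty\subseteq\Sigma$.** Suppose every available profile of a live $G\in\mathcal K$ had at least two outcomes. We could color the outcomes of $G^\#$ so that each available profile has both colors, refuting $\mathrm{Dec}_2$. So some profile has one outcome, which gives every $\mathrm{Dec}_m$.

**Claim 4: if $\mathrm{Cr}\in\Sigma$, then $\mathrm{Det}\in\Sigma$.** If a profile has at least two outcomes, split its outcome set in $G^\#$ into two nonempty parts. The grand coalition forces their union but neither part.

By Theorem 3 and these claims, the entry is determined by two decisions. It either contains IA or does not imply $\mathrm{Con}_2$. It contains exactly one of $\mathrm{Dec}_1$, $\mathrm{Dec}_\infty$, and Det. With seriality, there are at most twelve possibilities.

Suppose $\mathcal K$ is also closed under commitment. Every available profile of a game in $\mathcal K$ then gives a one-profile game in $\mathcal K$. If $\mathrm{Dec}_2\in\Sigma$, that profile has one outcome, so $\mathrm{Det}\in\Sigma$. At most eight possibilities remain.

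Conversely, the eight classes defined by seriality, independence, and determinism have all the closure properties, by Fact 2. Coin, Pennies, and Chair show that their entries are as expected.

Having a profile with one outcome is preserved by composition, recasting, refinement, and renaming. The fifth game of the table shows that it does not imply Cr. Together with Chair, this gives the other four possibilities.

Finally, the axioms for IA and Det are also valid in infinite independent and infinite deterministic games, respectively. By Theorem 3(3), each of our eight classes therefore has the same valid formulas as the corresponding class of all models in [LJ24b]. ∎

**Corollary 2 (Generating games).** Each live game of the kind on the left is equivalent to a finite tree of games on the right, recast to its agents, with its outcomes at the leaves.

| Kind of game | Generators |
|---|---|
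| Arbitrary | Choice, Coin, Chair |
| Independent | Choice, Coin |
| Deterministic | Choice, Pennies, Chair |
| Independent and deterministic | Choice, Pennies |
| Having IA and $\mathrm{Tight}_2$ | Choice |

*Proof.* Close each set of generators under recasting and renaming, and add the trivial games. This gives a uniform assumption.

Coin has IA and lacks $\mathrm{Dec}_2$. Pennies has IA and Det and lacks $\mathrm{Tight}_2$. Chair has Det and lacks $\mathrm{Con}_2$. Choice has every type. So the entries are, in order,
$$\{\mathrm{Att}_1,\mathrm{Con}_1,\mathrm{Dec}_1\},\quad\{\mathrm{IA},\mathrm{Dec}_1\},\quad\{\mathrm{Det},\mathrm{Con}_1\},\quad\{\mathrm{Det},\mathrm{IA}\},\quad\{\mathrm{Det},\mathrm{IA},\mathrm{IA}^\partial\}.$$
By Lemma 4, each game on the left has the types of its entry. Apply Theorem 3(1) and Corollary 1. ∎

### 5.2 Long-run ability

Let $\mathcal K$ be any serial assumption. A *strategy* of $C$ assigns to each finite history of states an available joint action at its last state. It *enforces* a set of infinite paths from $s$ if every path from $s$ compatible with it belongs to that set.

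Call a formula *flat* if it is a Boolean combination of formulas $\langle C\rangle\beta$ with $\beta$ propositional. In a *long-run interpretation*, letters denote Borel sets of paths, and $\langle C\rangle\beta$ says that $C$ can enforce the set denoted by $\beta$.

**Theorem 5 (Laws of long-run ability).** Let $\mathcal K$ be a serial assumption. A flat formula holds in all $\mathcal K$-models under all long-run interpretations exactly when it is valid in $\mathcal K^*$-models. In particular, for a serial uniform assumption, these laws are the flat theorems of a logic in Theorem 3.

*Proof.* Let $\alpha$ be flat, and let $W$ be the set of valuations of its letters.

**Suppose $\alpha$ fails at $s$ under a long-run interpretation.** Each path has a valuation in $W$, giving a Borel map $v$. For each $C$ and $X\subseteq W$, take the demand $(C,X,+)$ if $C$ can enforce $v^{-1}(X)$ from $s$, and $(C,X,-)$ otherwise.

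Consider a subfamily $(A_i,X_i,+)$, $(B_j,Y_j,-)$ whose pattern $\mathcal K$ obeys. Fix a strategy of each $A_i$ enforcing $v^{-1}(X_i)$.

For each $j$, consider the two-player game in which $B_j$ repeatedly picks an available joint action and an opponent picks one of its outcomes. The first player wins if the path lies in $v^{-1}(Y_j)$. A winning strategy for this player would give a strategy on state histories, since earlier actions can be recomputed. So there is none.

By Martin's theorem [Mar75], every two-player perfect-information game of length $\omega$ with a Borel winning set is determined. Hence the opponent has a winning strategy.

We construct one path, maintaining for each $j$ a play that follows this opponent strategy. At the current state $u$, let $X'_i$ be the outcome set of the action prescribed for $A_i$. Let $Z_j$ be the set of the opponent's replies to the available joint actions of $B_j$. Then $A_i$ forces $X'_i$, while $B_j$ does not force $ran(G_u)\setminus Z_j$.

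Since $G_u$ obeys the pattern, some successor belongs to all $X'_i$ and all $Z_j$. Move there, and extend the $j$-th play by an action to which this successor is the reply.

The valuation of the resulting path fits the subfamily. By Lemma 2, some $\mathcal K$-tree with range included in $W$ meets all the demands. This tree belongs to $\mathcal K^*$. Put it at a state whose successors have the corresponding valuations and trivial loops. Then $\alpha$ is false at that state.

**Suppose $\alpha$ fails at a state of a $\mathcal K^*$-model.** Rename the outcomes of its game to their valuations. By Corollary 1, the result is equivalent to a $\mathcal K$-tree.

Regard this finite tree as a $\mathcal K$-model, with trivial loops at its leaves. Make letters true only at the leaves, according to their valuations. Interpret each letter $p$ by the set of paths that eventually visit a $p$-state. The valuation of a path is then the valuation of its leaf. By Fact 2 and induction on the tree, long-run ability at the root agrees with forcing in the composite game. So $\alpha$ fails. ∎

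### 5.3 Complexity

Fix a uniform sequential assumption $\mathcal K$. The input to its satisfiability problem is a set $AG$ and a formula with explicitly listed coalitions. Call $\mathcal K$ *wide* if it has $\mathrm{Con}_\infty$ or $\mathrm{Tight}_\infty$, and *narrow* otherwise.

**Theorem 6 (Complexity dichotomy).** Satisfiability for $\mathcal K$ is PSPACE-complete. For formulas of modal depth at most a fixed $d\ge1$, it is $\Sigma^p_{2d+1}$-complete if $\mathcal K$ is wide, and NP-complete if $\mathcal K$ is narrow.

Among the eight logics of [LJ24b], the wide ones are exactly those with independence.

*Proof.* **Upper bounds.** Guess truth values for the outermost letters and modal subformulas that make the input true. Accept if there are no modal subformulas, or if all are guessed false and $\mathcal K$ is not serial.

Otherwise, universally choose a subfamily of the guessed modal literals whose pattern $\mathcal K$ obeys. Recursively test the conjunction of their arguments, negating those of the negative literals. Theorem 1(3) and its converse show that this procedure is correct. By Lemma 3, obedience can be tested in polynomial time.

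This is an alternating polynomial-time procedure, with at most $2d+1$ quantifier blocks at depth $d$. It gives the PSPACE and $\Sigma^p_{2d+1}$ bounds.

Only maximal obeyed subfamilies need to be tested. If $\mathcal K$ is narrow, their parameters $k$ and $l$ are bounded by constants. They contain all positive literals for $\emptyset$. For each $(k,l)$, either the parameter $m$ is bounded by a constant or all negative literals for $AG$ can be included. So there are polynomially many maximal subfamilies. At fixed depth, the whole recursion tree has polynomial size and can be guessed. This gives NP.

**Lower bounds.** NP-hardness is inherited from propositional logic. For the other bounds, we adapt Ladner's encoding [Lad77]. Consider
$$\exists\bar x_0\,\forall\bar y_1\,\exists\bar x_1\cdots\forall\bar y_d\,\exists\bar x_d\ \theta,\qquad \bar y_h=(y_{h,1},\dots,y_{h,q}).$$
Truth of such formulas is $\Sigma^p_{2d+1}$-complete for fixed $d$. It is PSPACE-complete for unbounded $d$, even with $q=1$ [Sto76, Wra76].

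Let $AG=\{1,\dots,q\}$, and let $U_h$ contain the variables up to and including $\bar x_h$. Put $F_d=\theta$ and
$$F_{h-1}=\langle\emptyset\rangle F_h\wedge\bigwedge_{i\le q}\big(\langle\{i\}\rangle y_{h,i}\wedge\langle\{i\}\rangle\neg y_{h,i}\big)\wedge\bigwedge_{z\in U_{h-1}}\big((z\to\langle\emptyset\rangle z)\wedge(\neg z\to\langle\emptyset\rangle\neg z)\big).$$
The formula $F_0$ has polynomial size and modal depth $d$.

Suppose $\mathcal K$ has $\mathrm{Con}_q$. At a state satisfying $F_{h-1}$, every assignment to $\bar y_h$ occurs at a successor. That successor satisfies $F_h$ and retains the values of $U_{h-1}$. So satisfiability of $F_0$ implies truth of the quantified formula.

Conversely, a winning strategy for the existential player gives a tree model of $F_0$. At each inner state, the agents choose the bits of the next universal block in turn. This game is a composite of Choice games, so it is equivalent to a game in $\mathcal K$.

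If $\mathcal K$ has $\mathrm{Tight}_\infty$, replace each $\langle\{i\}\rangle\lambda$ by $\neg\langle AG\setminus\{i\}\rangle\neg\lambda$. Then $\mathrm{Tight}_q$ supplies the required successors, and the same tree model works.

This proves the lower bound for wide assumptions. Taking $q=1$ proves PSPACE-hardness for every $\mathcal K$, since $\mathrm{Con}_1$ always holds. The final claim follows from the entries identified in Theorem 4. ∎

## 6 Further work

Theorems 1 and 2 apply to every fixed set of agents, but the explicit list uses closure under recasting. One may ask for a comparable description of assumptions that give agents different roles. The list also leaves out classes in which the grand coalition never forces two disjoint sets.

Theorem 5 concerns formulas without nested strategic modalities. Nested formulas can inspect intermediate states, which composition hides. It remains to determine which further assumptions such formulas can distinguish when the next-time operator is absent.
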